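# LINEAR RNN LENGTH GENERALIZATION: WHEN A COLD START DOUBLES THE LEARNABLE CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian sketch of a latent linear RNN is not Markov, so its best next-token predictor uses the entire past. We ask how much of this predictor can be learned from training sequences of length $P$. The answer depends on how the sequences start. Let the transition, innovation and initialization spectra have exponents $r$, $\alpha$ and $\theta$. For each fixed $P\ge4$, large sketch dimension and every number $N$ of sequences, we determine up to constants the minimax whitened risk of long-context prediction, over all training algorithms and all linear students. As $N\to\infty$, the risk stops at the error level of an oracle with context length

$$P_{\rm eff}=P+\min\{(\theta-\alpha)_+/r,\;P-2\}.$$

The same holds for squared loss. A light initialization tail therefore extends the learnable context from $P$ to $2P-2$, while a heavy tail does not extend it. For known exact power laws, integer values of $(\theta-\alpha)/r$ can extend it to $3P-1$, and no exponent does better.

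## 1 INTRODUCTION

Sketched linear models give provable scaling laws in width, data and optimization time (Lin et al., 2024). Anonymous (2026) extends them to sequences: a latent linear RNN generates $N$ trajectories of length $P$, observed through an $M$-dimensional Gaussian sketch. Chen et al. (2026) evaluate the same model on a stationary test distribution. In both works the initialization affects the leading rates only when its tail is heavier than that of the innovations. Under stationary evaluation, $P=2$ already attains the optimal order within the range analyzed.

The student in these works reads one token. The sketched sequence has longer memory, which a student with a hidden state could use. This raises the question:

> How many tokens of context can be learned from sequences of length $P$, and does the initialization change that number?

One expects the answer $P$, since no two training tokens are further apart. But the teacher is reversible, and the covariance of positions $p$ and $q$ contains a reflected term at lag $p+q$. The initialization decides how much of this term can be recovered.

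We prove three results.

1. **A minimax length-generalization law.** We give matching bounds on the whitened risk for every $N$, and the exact order of the $N\to\infty$ floor in both whitened and squared loss.
2. **Cold starts double the context.** Call the start *cold* if $\theta>\alpha$. Each increase of $\theta$ by $r$ adds one token of learnable context, up to $2P-2$. This is the regime in which the earlier leading rates do not depend on $\theta$.
3. **Resonant starts triple it.** For known exact power laws, the same floor holds unless $(\theta-\alpha)/r$ is an integer. The best integer gives context $3P-1$.

**Notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $P$ and the fixed parameters of Assumption 1. They do not depend on $M,N,d$. For positive semidefinite matrices, $\asymp$ refers to the Loewner order. We write $\|\cdot\|$ for the operator norm, $s_j$ for the $j$th column of $S$, and $S_{\mathcal I}$ for the columns in $\mathcal I$. The projection onto coordinates $j>m$ is $\Pi_{>m}$.

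## 2 Preliminary

### 2.1 Problem Setup

**Teacher and sketch.** The data model is that of Anonymous (2026). Independent trajectories follow

$$x_{i,p+1}=Ax_{i,p}+\xi_{i,p+1},\qquad x_{i,0}\sim\mathcal N(0,\Sigma_0),\qquad \xi_{i,p}\sim\mathcal N(0,\Sigma_\xi),$$

with independent initial states and innovations. The sketch $S\in\mathbb R^{M\times d}$ has i.i.d. $\mathcal N(0,1/M)$ entries. The learner sees $\mathcal D=\{u_{i,p}=Sx_{i,p}:i\le N,\ 0\le p\le P\}$ and does not see $S$. Put

$$\Sigma=(I-A^2)^{-1}\Sigma_\xi,\qquad \Gamma_k=SA^k\Sigma S^\top,\qquad Z_k=SA^k\Sigma_0S^\top,\qquad G=\Gamma_0 .$$

**Long-context evaluation.** Let $\bar u_p=S\bar x_p$, $p\in\mathbb Z$, be an independent stationary trajectory, with past $\mathbf u=(\bar u_{-1},\bar u_{-2},\dots)$. Its Kalman predictor is $\Phi_*\mathbf u=\mathbb E[\bar u_0\mid\mathbf u,S]$.

A student is any square-summable filter $\Phi=(\Phi_1,\Phi_2,\dots)$. This includes stable linear RNNs of every width and depth. Given $S$, its excess risks are

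$$\mathcal E^{\rm sq}(\Phi)=\mathbb E\|(\Phi-\Phi_*)\mathbf u\|_2^2,\qquad \mathcal E^{\rm wh}(\Phi)=\mathbb E\|G^{-1/2}(\Phi-\Phi_*)\mathbf u\|_2^2 .$$

The optimal prediction error has covariance between $(1-\|A\|^2)G$ and $G$. Hence the whitened risk $\mathcal E^{\rm wh}$ is comparable to the excess Gaussian log loss at that covariance.

**Benchmarks.** For either loss, define the minimax risk and the risk of an oracle with a window of $k$ tokens:

$$\mathcal R_N=\inf_{\widehat\Phi}\sup_{\rm teacher}\mathbb E_{S,\mathcal D}\,\mathcal E(\widehat\Phi(\mathcal D)),\qquad \mathcal W_k=\sup_{\rm teacher}\mathbb E_S\min_{\Phi:\ \Phi_i=0\ (i>k)}\mathcal E(\Phi).$$

### 2.2 Standing Assumptions

**Assumption 1 (Power-law teachers).** *Fix $\alpha,\theta>1$ and $0<2r<1$ with $\theta\ge\alpha-2r$. Fix $\rho\in(0,1)$, $c_\xi,c_0>0$ and $\Lambda>1$. A teacher is a triple of diagonal matrices $A,\Sigma_\xi,\Sigma_0$ whose entries satisfy $a_j\le\rho$ and*

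$$\frac{a_j}{\rho j^{-r}},\quad\frac{\sigma_{\xi,j}}{c_\xi j^{-\alpha}},\quad\frac{\sigma_{0,j}}{c_0j^{-\theta}}\ \in\ [\Lambda^{-1},\Lambda].$$

These are the spectral assumptions of Anonymous (2026), with the constants named. The *pure teacher* has all three ratios equal to one.

**Assumption 2 (Dimensions).** *The length $P\ge4$ is fixed, $M$ is sufficiently large, and $d\ge50PM$.*

## 3 Main result

For real $k\ge0$, define

$$\mathcal F_k=M^{1-2r(k+1)},\qquad \delta=\frac{\theta-\alpha}{r},\qquad P_{\rm eff}=P+\min\{\delta_+,P-2\}.$$

The first statement lets us read an error level as a context length.

**Proposition 3.1 (Error of a window oracle).** *Under Assumptions 1 and 2, $\mathcal W_k^{\rm wh}\asymp M^\alpha\mathcal W_k^{\rm sq}\asymp\mathcal F_k$ for every integer $1\le k\le3P-1$.*

**Theorem 3.1 (Two-regime length-generalization law).** *Under Assumptions 1 and 2, the following hold for every $N\ge1$.*

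***Regime I: $\theta\ge\alpha$.***

$$\mathcal R_N^{\rm wh}\asymp\min\Big\{\mathcal F_0,\frac{M^2}N\Big\}+\mathcal F_{P_{\rm eff}} .$$

***Regime II: $\alpha-2r\le\theta<\alpha$.*** *Here $P_{\rm eff}=P$, and*

$$\mathcal R_N^{\rm wh}\asymp\min\Big\{\mathcal F_0,\frac{M^2}N\Big\}+\min\Big\{\mathcal F_{P-1},\frac{M^{2+\alpha-\theta}}N\Big\}+\mathcal F_P .$$

*In both regimes the squared loss satisfies*

$$M^{-\alpha}\mathcal F_{P_{\rm eff}}\lesssim\mathcal R_N^{\rm sq}\lesssim M^{-\alpha}\mathcal F_{P_{\rm eff}}+\frac{M^{1+(\alpha-\theta)_+}}N .$$

Now let the teacher be pure and known, so that only $S$ is unknown. Write $\mathcal R_{\rm pure}=\lim_{N\to\infty}\inf_{\widehat\Phi}\mathbb E_{S,\mathcal D}\,\mathcal E(\widehat\Phi)$.

**Theorem 3.2 (Resonant starts).** *Under Assumptions 1 and 2, both $\mathcal R^{\rm wh}_{\rm pure}$ and $M^\alpha\mathcal R^{\rm sq}_{\rm pure}$ are*

1. *of order $\mathcal F_{P_{\rm eff}}$ if $\delta\notin\mathbb Z$;*
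2. *of order $\mathcal F_{2P+\delta}$ if $\delta\in\{0,1,\dots,P-1\}$;*
3. *at least $c\mathcal F_{3P-1}$ for every $\delta$.*

**Proof sketch.** Given $S$, the training law is determined by

$$K_{pq}:=\mathbb E[u_{i,p}u_{i,q}^\top\mid S]=\Gamma_{|p-q|}-\Gamma_{p+q}+Z_{p+q},\qquad0\le p,q\le P.\tag{1}$$

The unobserved lags cannot be dropped, because the leading modes contribute a constant amount at every fixed lag. For the upper bound we construct a filter that cancels the memory of the first $\lfloor M/2\rfloor$ modes exactly. After filtering, each further lag is smaller by a factor $M^{-r}$. It follows that any admissible model fitting (1) predicts well.

For the lower bound we show that the matrices $\Gamma_k$ and $Z_k$, although built from the same columns, have as much joint entropy as independent Gaussian matrices, up to a constant per entry. A linear combination that does not appear in (1) therefore retains a constant fraction of its variance, however large $N$ is.

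### 3.1 Interpretations

**Regime I: reading the reflection.** The term $\Gamma_{p+q}$ in (1) reaches lag $2P$. Beyond lag $P$ it is confounded with $Z_{p+q}$, whose relative size on modes $j\asymp M$ is $M^{-r\delta}$. This gains $\delta$ tokens. The gain stops at $2P-2$ because adding one matrix to all of $\Gamma_1,\Gamma_3,\dots,\Gamma_{2P-1}$ leaves (1) unchanged.

**Regime II: a noisy first token.** Lag $P$ is observed only through the pair $(u_0,u_P)$. A heavy initialization multiplies its sample cost by $M^{\alpha-\theta}$, which creates a plateau at context $P-1$. Thus the starts that help a one-token student (Chen et al., 2026) delay the learning of the longest lag.

**Resonance.** For a pure teacher with integer $\delta$, each $Z_k$ is a multiple of $\Gamma_{k+\delta}-\Gamma_{k+\delta+2}$. The confounder then measures further lags. The Regime I parameters $(\alpha,\theta,r)=(1.5,2.5,0.2)$ of Anonymous (2026) have $\delta=5$. With $P=7$, the learnable context is $12$ over the whole class and $19$ for the known pure teacher.

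### 3.2 Token-optimal allocation

**Corollary 3.1 (Critical sequence length).** *Let $NP\asymp\mathcal T=M^{1+2rt}$ for a fixed $t\ge1$. Under Assumptions 1 and 2, $\mathcal R_N^{\rm wh}\asymp M^2/\mathcal T$ if and only if*

$$P\ge\max\Big\{t-1-\delta,\ \frac{t+1}2\Big\}\quad\text{in Regime I},\qquad P\ge t\quad\text{in Regime II}.$$

*Otherwise the risk is larger by a power of $M$.*

Below this length, longer sequences beat more sequences for the best possible algorithm, on a fixed test distribution. A sufficiently cold start roughly halves the critical length.

## 4 Related work

**Solvable scaling-law models.** The closest works are Anonymous (2026) and Chen et al. (2026). We take the data model from the first and stationary evaluation from the second. Both analyze gradient descent on a one-token student, whereas we bound all algorithms against the full-past predictor. Our head–tail splitting follows Lin et al. (2024).

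**Learning from multiple trajectories.** Tu et al. (2024) give minimax rates for regression from many trajectories. Xin et al. (2022) identify partially observed systems from transient responses, and Vu et al. (2025) use moment estimators for symmetric systems. In our setting $d\ge50PM$, and the predictor is not identifiable. The results quantify the remaining ambiguity.

**Context and length generalization.** Kozdoba et al. (2019) and Park & Tu (2026) prove exponential forgetting for Kalman prediction. Marsden et al. (2024) bound the regret of short-context spectral filtering. Cohen-Karlik et al. (2023) connect extrapolation of linear RNNs to the moment problem when the training length exceeds twice the teacher dimension. Kamber & Parhi (2026) show that unconstrained linear RNNs with optimal training loss can extrapolate arbitrarily. To our knowledge, no earlier work gives a sharp extrapolation floor for the sketched model or its dependence on the initialization.

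**Tools.** Identity (1) is elementary, and extracting about $2P$ moments from $P$ steps of a symmetric recursion is the principle behind Lanczos quadrature (Golub & Meurant, 2010). Our filter identity is the Mori–Zwanzig identity (Mori, 1965) for a particular oblique projection. Proposition 3.1 uses a Levinson–Whittle recursion (Whittle, 1963). The mutual-information bound is in the spirit of Yang & Barron (1999).

## 5 Conclusion

Sequences of length $P$ determine between $P$ and $2P-2$ tokens of context, according to the initialization exponent, and up to $3P-1$ at resonance.

The results hold for fixed $P$ and large $M$, and the constants are not uniform in $P$ or near integer $\delta$. Our estimator fits covariances, and we make no claim about its running time or about gradient descent. Students are linear filters, so further learning from the test sequence is excluded.

# Supplementary Material

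## A Preliminaries: sketched long-context prediction

### A.1 Identities and norms

Put

$$\varepsilon=M^{-r},\quad w=M^{\alpha-\theta}=\varepsilon^\delta,\quad\bar w=\max\{1,w\},\quad m=\lfloor M/2\rfloor,\quad b_0=\min\{\alpha,\theta\}.$$

The entries of $\Sigma$ are $\sigma_j\asymp j^{-\alpha}$. The state at position $p$ has covariance $\Sigma_p=\Sigma+A^{2p}(\Sigma_0-\Sigma)$, and $K_{pq}=SA^{q-p}\Sigma_pS^\top$ for $p\le q$. This proves (1). Write $\mathbf K=(K_{pq})$.

**The Kalman predictor.** Let $\mathbf T=(\Gamma_{|i-k|})_{i,k\ge1}$, $\gamma=(\Gamma_1,\Gamma_2,\dots)$ and $\mathbf G=I\otimes G$. The scalar Toeplitz operator $(a^{|i-k|})$ has spectrum in $[\frac{1-a}{1+a},\frac{1+a}{1-a}]$, so $\mathbf T\asymp\mathbf G$. We have $\Phi_*=\gamma\mathbf T^{-1}$ and

$$\mathcal E^{\rm sq}(\Phi)=\|(\Phi-\Phi_*)\mathbf T^{1/2}\|_F^2,\qquad\mathcal E^{\rm wh}(\Phi)=\|G^{-1/2}(\Phi-\Phi_*)\mathbf T^{1/2}\|_F^2 .$$

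Since $\Phi_*\mathbf u$ is a conditional expectation of $SA\bar x_{-1}$,

$$\Phi_*\mathbf T\Phi_*^\top\preceq SA^2\Sigma S^\top.\tag{2}$$

Primes denote a second teacher and sketch, and $\Delta$ denotes an unprimed quantity minus its primed version. The two normal equations give

$$(\Phi_*-\Phi_*')\mathbf T'=\Delta\gamma-\Phi_*\Delta\mathbf T.\tag{3}$$

**Regular sketches.** Let $\Omega=\operatorname{diag}(\min\{1,(j/M)^{-b_0/2}\})$. Call $S$ *regular* if $\|S\Omega\|\le C_0$, for a large constant $C_0$, and the least singular values of $S_{\le m}$ and $S_{\le2M}^\top$ are at least $1/5$. A *model* is a teacher together with a regular sketch. For diagonal $W$,

$$|W_{jj}|\lesssim j^{-b},\ b\ge b_0\quad\Longrightarrow\quad\|\Omega^{-2}\Pi_{>m}W\|\lesssim M^{-b}.\tag{4}$$

**Two norms.** For $Y$ with $M$ rows and square $X,B$, define

$$[Y]_{\rm wh}=\|G^{-1/2}Y\|,\qquad[Y]_{\rm sq}=M^{(\alpha-1)/2}\|Y\|_F,$$

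$$|X|=[XG^{-1/2}],\qquad\|B\|_\star=\|B\|+\|G^{-1/2}BG^{1/2}\|.$$

A statement without a subscript holds for both norms. We have $[YB]\le[Y]\|B\|$ and $|BXB'^\top|\le\|B\|_\star|X|\,\|B'\|_\star$. Also,

$$\mathcal E^{\rm wh}(\Phi)\le M[(\Phi-\Phi_*)\mathbf T^{1/2}]_{\rm wh}^2,\qquad M^\alpha\mathcal E^{\rm sq}(\Phi)=M[(\Phi-\Phi_*)\mathbf T^{1/2}]_{\rm sq}^2.\tag{5}$$

Finally, $V=\Sigma^{1/2}S^\top G^{-1/2}$ has orthonormal columns.

### A.2 Proof of Proposition 3.1

*Proof.* Fix a model. Put $y_p=\Sigma^{-1/2}\bar x_p$ and $\Pi=I-VV^\top$. Let $\eta_k$ be the residual of $\bar u_0$ given the window $\bar u_{-1},\dots,\bar u_{-k}$, and let $B_k=\mathbb E[\eta_ky_{-k}^\top]$. For $k\ge1$ we have $B_kV=0$, so $B_k=B_k\Pi$. Lemma D.2(iv) gives $\|\Pi A\|\lesssim\varepsilon$ and $[B_1]=[E_1\Sigma^{1/2}\Pi]\lesssim\varepsilon$.

By reversibility, $y_{-k-1}-Ay_{-k}$ is independent of $(y_p)_{p\ge-k}$ and has covariance $I-A^2$. Let $\tilde y$ be the residual of $y_{-k-1}$ given the window. Its covariance $\Upsilon$ lies between $(1-\rho^2)I$ and $I$, and $\mathbb E[\eta_k\tilde y^\top]=B_kA$. Conditioning on one more token gives

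$$B_{k+1}=B_kA\big(I-V(V^\top\Upsilon V)^{-1}V^\top\Upsilon\big).$$

The last factor has bounded norm, so $[B_kA]\lesssim\varepsilon^{k+1}$ by induction.

The Kalman and window predictions differ by $\mathbb E[\eta_k\mid\mathbf u]$. By the Markov property, $\mathbb E[\eta_k\mid\mathbf u,y_{-k-1}]=B_kA\Upsilon^{-1}\tilde y$. Jensen's inequality therefore bounds both $\mathcal E^{\rm wh}$ and $M^\alpha\mathcal E^{\rm sq}$ by $CM\varepsilon^{2k+2}$. On irregular sketches the window oracle is no worse than $\Phi=0$, and Lemma D.1 makes their contribution negligible.

For the lower bound, apply Lemma C.1 with $N=0$ and $v$ the coordinate vector of $\Gamma_{k+1}$. The window oracle is a function of $\Gamma_0,\dots,\Gamma_k$, which are revealed there, and $\tau=\varepsilon^{k+1}$. □

### A.3 Proof of Theorem 3.1

*Proof.* The lower bounds are in Proposition C.2.

Let $\widehat{\mathbf K}$ be the sample second-moment matrix of the $N$ stacked trajectories. Put $s=C_1\sqrt{M/N}$ for a large constant $C_1$, and suppose $s\le1/10$. Choose any model satisfying

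$$(1-s)\mathbf K'\preceq\widehat{\mathbf K}\preceq(1+s)\mathbf K',$$

and output its Kalman predictor. If there is none, output zero. The models form a compact set and the condition is closed, so the choice can be made measurably.

By Lemma D.1 and the singular-value bound quoted in its proof, the true teacher and sketch qualify with probability $1-O(e^{-cM})$. On that event $-3s\mathbf K\preceq\Delta\mathbf K\preceq3s\mathbf K$. Proposition B.3 and (5) give

$$\mathcal E^{\rm wh}\lesssim\frac{M^2}N+\min\Big\{\mathcal F_{P-1},\frac{\bar wM^2}N\Big\}+\mathcal F_{P_{\rm eff}},\qquad\mathcal E^{\rm sq}\lesssim\frac{\bar wM}N+M^{-\alpha}\mathcal F_{P_{\rm eff}}.$$

The Kalman predictor of any model satisfies $\|\Phi_*'\|_F^2\le\|\mathbf T'^{-1}\|\operatorname{Tr}G'\lesssim M^\alpha$. By Lemma D.1, the failure event is therefore negligible, uniformly in $N$.

For small $N$, use $\Phi=0$. By (2), $\mathcal E^{\rm wh}(0)\le\operatorname{Tr}(V^\top A^2V)\lesssim\sum_{j\le M}j^{-2r}\asymp\mathcal F_0$, which covers $N\le M^{1+2r}$. For squared loss, $\mathbb E\,\mathcal E^{\rm sq}(0)\lesssim1$ covers $s>1/10$. In Regime I we have $\bar w=1$, so the middle whitened term is redundant. □

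### A.4 Proof of Theorem 3.2

*Proof.* The lower bounds are in Propositions C.2 and C.3. The upper bound in part 1 follows from Theorem 3.1. For part 2, restrict the estimator of Section A.3 to models with the pure teacher, apply Proposition B.4, and let $N\to\infty$. □

### A.5 Proof of Corollary 3.1

*Proof.* The first term of Theorem 3.1 has order $M^{1-2rt}=M^2/\mathcal T$. In Regime I it dominates exactly when $\min\{P+1+\delta,2P-1\}\ge t$. In Regime II, $M^{2+\alpha-\theta}/N$ exceeds it by a power of $M$, so it dominates exactly when $P\ge t$. □

## B Upper bound

### B.1 General upper bound

**Lemma B.1 (Moment extrapolation).** *Consider two models with $G\asymp G'$. Let $W,W'$ be diagonal, of any signs, with $|W_{jj}|+|W'_{jj}|\lesssim j^{-b}$ and $b\ge b_0$. Put $\Delta_k=SA^kWS^\top-S'A'^kW'S'^\top$. For every fixed $n\ge1$,*

$$\sum_{k\ge0}|\Delta_k|\lesssim\max_{k\le n}|\Delta_k|+M^{\alpha-b}\varepsilon^{n+1}.$$

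*Proof.* Take the power series $F,E$ and $F',E'$ of Lemma D.2. Since $G\asymp G'$, the primed bounds also hold in the unprimed norms. Set

$$\Theta(z)=F(z)\Big(\sum_k\Delta_kz^k\Big)F'(z)^\top=EWS^\top F'^\top-FS'W'E'^\top .$$

By Lemma D.2(iii), $\sum_k|\Delta_k|\lesssim\sum_k|\Theta_k|$, and $|\Theta_k|\lesssim\max_{i\le n}|\Delta_i|$ for $k\le n$. For the remaining coefficients, rewrite

$$\begin{aligned}\Theta={}&(E-S)W(F'S)^\top-(FS')W'(E'-S')^\top\\&+S'W'(F'S')^\top-(FS)WS^\top+\Delta_0F'^\top+F\Delta_0 .\end{aligned}$$

The coefficients of the last two terms have total norm $O(|\Delta_0|)$.

For $k\ge2$, the $k$th coefficient of the first four terms is a sum of $2k+2$ products of the form $\pm Y_1WY_2^\top$ or $\pm Y_1W'Y_2^\top$. In each product, Lemma D.2(i) shows that $Y_1$ or $Y_2$ vanishes on the first $m$ coordinates. By (4), Lemma D.2(ii) and regularity, each product has norm at most

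$$CM^{-b}[Y_1\Omega]\,[Y_2\Omega]_{\rm wh}\lesssim M^{\alpha-b}(C\varepsilon)^k .$$

Summing over $k>n$ proves the lemma. □

**Lemma B.2 (From moments to predictors).** *For two models with $G\asymp G'$,*

$$[(\Phi_*-\Phi_*')\mathbf T^{1/2}]\lesssim\sum_{k\ge0}\big(|\Delta\Gamma_k|+|\Delta\Gamma_k|_{\rm wh}\big).$$

*Proof.* By (3) and $\mathbf T\asymp\mathbf T'\asymp\mathbf G$, it suffices to bound $[(\Delta\gamma-\Phi_*\Delta\mathbf T)\mathbf G^{-1/2}]$. Write $\Phi_*=(-F_1,0,0,\dots)+\Psi$. Since $\|F_1\|_\star\lesssim1$, the terms containing $\Delta\gamma$ and $F_1$ contribute $O(\sum_k|\Delta\Gamma_k|)$.

We have $\bar u_0+F_1\bar u_{-1}=E_1\bar x_{-1}+S\xi_0$. Thus $\Psi\mathbf u=\mathbb E[E_1\bar x_{-1}\mid\mathbf u]$ and $\Psi\mathbf T\Psi^\top\preceq E_1\Sigma E_1^\top$. Lemma D.2(iv) gives $[\Psi\mathbf G^{1/2}]\lesssim\varepsilon$. The bound $\|\mathbf G^{-1/2}\Delta\mathbf T\,\mathbf G^{-1/2}\|\le2\sum_k|\Delta\Gamma_k|_{\rm wh}$ finishes the proof. □

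### B.2 Specific upper bounds for the two regimes

For the rest of this appendix, consider two models with $-3s\mathbf K\preceq\Delta\mathbf K\preceq3s\mathbf K$ and $s\le1/10$. Put $\hat s=s$ for the whitened norm and $\hat s=M^{(\alpha-1)/2}s$ for the other norm.

The hypothesis gives $\|K_{pp}^{-1/2}\Delta K_{pq}K_{qq}^{-1/2}\|\le3s$. By Lemma D.1, $G\asymp K_{11}\asymp K_{11}'\asymp G'$. Since $\operatorname{Tr}G\lesssim1$, we also have $|X|_{\rm sq}\lesssim M^{(\alpha-1)/2}|X|_{\rm wh}$. Hence, for $p,q\ge1$,

$$|\Delta K_{pq}|\lesssim\hat s,\qquad|\Delta K_{0q}|\lesssim\sqrt{\bar w}\,\hat s,\qquad|\Delta K_{00}|\lesssim\bar w\hat s.\tag{6}$$

**Proposition B.3.** *Any two such models satisfy*

$$[(\Phi_*-\Phi_*')\mathbf T^{1/2}]\lesssim\hat s+\min\{\varepsilon^P,\sqrt{\bar w}\,\hat s\}+\varepsilon^{P_{\rm eff}+1}.$$

*Proof.* By Lemma B.2 and $s\le\hat s$, it suffices to prove this bound for $\sum_k|\Delta\Gamma_k|$ in both norms.

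Let $H_k=SA^k(\Sigma_2-\Sigma_1)S^\top$. The weight $\Sigma_2-\Sigma_1=A^2(I-A^2)(\Sigma-\Sigma_0)$ has entries $O(j^{-b_0-2r})$. For $1\le p\le q\le P-1$,

$$K_{p+1,q+1}-K_{pq}=H_{p+q-2}.$$

Thus $|\Delta H_k|\lesssim\hat s$ for $k\le2P-4$, and Lemma B.1 gives

$$\sum_k|\Delta H_k|\lesssim\hat s+\bar w\varepsilon^{2P-1}.\tag{7}$$

Summing geometric series gives

$$\Gamma_k=K_{1,k+1}+\sum_{i\ge0}H_{k+2i}\quad(k\le P-1),\qquad\Gamma_k=Z_k+\sum_{i\ge0}H_{k-2+2i}\quad(k\ge2).\tag{8}$$

*Regime I.* Here $\bar w=1$, and $Z_k=K_{0k}$ for $k\le P$. Lemma B.1 with $W=\Sigma_0$ and $n=P$ gives $\sum_k|\Delta Z_k|\lesssim\hat s+\varepsilon^{P+1+\delta}$. By (7) and (8),

$$\sup_k|\Delta\Gamma_k|\lesssim\hat s+\varepsilon^{P+1+\delta}+\varepsilon^{2P-1}.$$

Lemma B.1 with $W=\Sigma$ and $n=2P-2$ gives the same bound for the sum.

*Regime II.* Since $\bar w\le\varepsilon^{-2}$ and $P\ge4$, the right side of (7) is $O(\hat s+\varepsilon^{P+1})$. By (6) and (8),

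$$\max_{k\le P-1}|\Delta\Gamma_k|\lesssim\hat s+\varepsilon^{P+1},\qquad|\Delta\Gamma_P|\lesssim\sqrt{\bar w}\,\hat s+\varepsilon^{P+1}.$$

Apply Lemma B.1 to $W=\Sigma$ with $n=P-1$ and with $n=P$, and keep the better bound. □

### B.3 Specific upper bound at resonance

**Proposition B.4.** *If both models have the pure teacher and $\delta\in\{0,\dots,P-1\}$, then $[(\Phi_*-\Phi_*')\mathbf T^{1/2}]\lesssim\hat s+\varepsilon^{2P+\delta+1}$.*

*Proof.* Let $L_k=SA^k\Sigma_\xi S^\top=\Gamma_k-\Gamma_{k+2}$ and $c_*=c_0/(c_\xi\rho^\delta)$. Then $Z_k=c_*L_{k+\delta}$. By (1),

$$K_{0k}=Z_k\quad(k\le P),\qquad K_{p+1,q+1}-K_{pq}=L_k-Z_k+Z_{k+2}\quad(k=p+q\le2P-2).$$

The first identity determines $L_\delta,\dots,L_{P+\delta}$. The two together determine $L_0,\dots,L_{P-2}$. As $\delta\le P-1$, these ranges cover $0,\dots,P+\delta$. For $k=P-1,\dots,2P-2$ in turn, the second identity then determines $L_{k+2+\delta}$ from lower moments.

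So $L_0,\dots,L_{2P+\delta}$ are fixed linear combinations of the $K_{pq}$. By (6) and Lemma B.1, $\sum_k|\Delta L_k|\lesssim\hat s+\varepsilon^{2P+\delta+1}$. This also bounds every $|\Delta\Gamma_k|$, because $\Gamma_k=\sum_{i\ge0}L_{k+2i}$. Apply Lemma B.1 with $W=\Sigma$ and $n=2P+\delta$, and then Lemma B.2. □

## C Lower bound

### C.1 General lower bound

For an integer $n\le5P+4$, define the *band* $\mathcal I=\bigcup_{b=1}^n\mathcal I_b$, where

$$\mathcal I_b=\{j:8bM<j\le(8b+4)M\}.$$

It lies in $(8M,50PM]$. A superscript $\mathcal I$ denotes the contribution of the band columns. We use one of two teachers, each with a list $\mathbf Y=(Y_1,\dots,Y_n)$ of symmetric matrices.

- **Nonresonant case.** If $\delta\notin\mathbb Z$, take the pure teacher. Otherwise multiply its $\sigma_{0,j}$ on the band by $(j/M)^{-\zeta}$, for a fixed $\zeta\in(0,r)$ with $(50P)^\zeta\le\Lambda$. The list consists of $M^\alpha\varepsilon^{-k}\Gamma_k^{\mathcal I}$ for $0\le k\le3P$ and $M^\theta\varepsilon^{-k}Z_k^{\mathcal I}$ for $0\le k\le2P$.
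- **Resonant case.** Take the pure teacher with $\delta\in\mathbb Z$. The list consists of $M^\alpha\varepsilon^{-k}\Gamma_k^{\mathcal I}$ for $k\in\{0,\dots,3P\}\cup\{\delta,\dots,\delta+2P+2\}$, where negative indices use negative powers of $A$. Here $Z_k=c_*(\Gamma_{k+\delta}-\Gamma_{k+\delta+2})$.

Both lists satisfy the hypothesis of Lemma D.3. Both determine $\Gamma_0^{\mathcal I},\dots,\Gamma_{3P}^{\mathcal I}$ and $Z_0^{\mathcal I},\dots,Z_{2P}^{\mathcal I}$ linearly.

A *direction* is a deterministic $v\in\mathbb R^n$ with $\|v\|_2\asymp1$. Decompose orthogonally $\mathbf Y=v\otimes Y+\mathbf Y_\perp$. Adding $v\otimes X$ to $\mathbf Y$ changes $\Gamma_k$, $Z_k$ and $K_{pq}$ by $M^{-\alpha}X$ times scalars $g_k$, $z_k$ and

$$\kappa_{pq}=g_{|p-q|}-g_{p+q}+z_{p+q},$$

respectively. With $w_0=w$ and $w_p=1$ for $p\ge1$, define

$$\tau=\max_{1\le k\le3P}|g_k|,\qquad\nu^2=\sum_{p,q=0}^P\frac{\kappa_{pq}^2}{w_pw_q}.$$

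Thus $\tau$ measures the effect of the direction on the test law, and $\nu$ its effect on the training law.

**Lemma C.1 (Hidden directions).** *Suppose $|g_0|\le\tau$. Every estimator that sees $N\ge0$ trajectories, $\mathbf Y_\perp$ and the columns outside the band satisfies*

$$\min\{\mathbb E\,\mathcal E^{\rm wh},\ M^\alpha\mathbb E\,\mathcal E^{\rm sq}\}\ge\frac{cM^2\tau^2}{M+N\nu^2}-CM\varepsilon^{6P+4}.$$

*Proof.* Rescale so that $\|v\|_2=1$. Condition throughout on two independent events: $cI\preceq S_{\mathcal I}S_{\mathcal I}^\top\preceq CI$, and regularity of $S$ with its band set to zero. Each has probability at least $1/2$, so this costs a factor of at most four. The density and second-moment bounds of Lemma D.3 at most double. The sketch $S$ is now regular, with a larger $C_0$.

Also reveal the latent coordinates outside the band and the band parts $\mathcal D^{\mathcal I}$ of the observed trajectories. With the columns outside the band, these determine $\mathcal D$. Let $S_{\mathcal I}'$ be a conditionally independent copy of $S_{\mathcal I}$ given $(\mathbf Y_\perp,\mathcal D^{\mathcal I})$. Let $S'$ agree with $S$ elsewhere, and put $X=Y-Y'$. The pairs $(S,\widehat\Phi)$ and $(S',\widehat\Phi)$ have the same law.

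*Step 1: the hidden matrix remains uncertain.* Let $D=M(M+1)/2$. A random vector in $\mathbb R^k$ with total variance $\sigma^2$ has differential entropy at most $\frac k2\log(2\pi e\sigma^2/k)$ (Cover & Thomas, 2006). Together with Lemma D.3, this gives

$$h(Y\mid\mathbf Y_\perp)\ge-\frac{nD}2\log(CM)-\frac{(n-1)D}2\log\frac CM\ge\frac D2\log\frac cM .$$

Set $t^2=(M+N\nu^2)^{-1}$. Let $\tilde Y$ be $Y$ plus independent Gaussian noise of variance $t^2$ in each of its $D$ orthonormal coordinates. The same entropy bound gives

$$I(Y;\tilde Y\mid\mathbf Y_\perp)\le\frac D2\log\frac C{Mt^2}.$$

We next bound the further information in the data. Divide the scalar trajectory of mode $j$ by $\sqrt{\sigma_{0,j}}$ at position zero and by $\sqrt{\sigma_{\xi,j}}$ elsewhere. A bidiagonal matrix maps the result to a standard Gaussian vector. Its entries are bounded because $a_j^2\sigma_{0,j}\lesssim\sigma_{\xi,j}$. The rescaled trajectory therefore has covariance at least $cI$, and

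$$\mathbf K^{\mathcal I}\succeq cM^{-\alpha}\operatorname{diag}(w_0,\dots,w_P)\otimes I .$$

The KL divergence between centered Gaussians with covariances $K_1,K_2$ is at most their symmetrized divergence, $\frac12\|K_1^{-1/2}(K_1-K_2)K_2^{-1/2}\|_F^2$. Let $Y''$ be a conditionally independent copy of $Y$ given $(\mathbf Y_\perp,\tilde Y)$. Then $\mathbb E\|Y-Y''\|_F^2\le2\mathbb E\|Y-\tilde Y\|_F^2=2Dt^2$. By convexity of KL divergence,

$$I(Y;\mathcal D^{\mathcal I}\mid\mathbf Y_\perp,\tilde Y)\le CN\nu^2\,\mathbb E\|Y-Y''\|_F^2\le CD .$$

Subtracting both mutual informations gives $h(Y\mid\mathbf Y_\perp,\mathcal D^{\mathcal I})\ge\frac D2\log(ct^2)$. The entropy bound, applied to the posterior residual of $Y$, now yields

$$\mathbb E\|X\|_F^2\gtrsim Dt^2\asymp\frac{M^2}{M+N\nu^2}.\tag{9}$$

*Step 2: restriction to weak directions.* Let the columns of $U$ be an orthonormal basis of $\{s_1,\dots,s_m\}^\perp$. The band experiment is invariant under rotations of $\mathbb R^M$ and independent of $U$. So the law of $X$ is invariant under orthogonal conjugation. Replacing $U$ by a uniformly random set of $M-m$ coordinate vectors shows that

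$$\mathbb E\|U^\top XU\|_F^2\ge\tfrac15\mathbb E\|X\|_F^2.\tag{10}$$

We have $U^\top S=U^\top S\Pi_{>m}$, and likewise for $S'$. Equations (2) and (4), with $\mathbf T\succeq cM^{-\alpha}I$, give

$$\|U^\top GU\|+\|U^\top G'U\|\lesssim M^{-\alpha},\qquad\|U^\top\Phi_*\|\lesssim\varepsilon.\tag{11}$$

*Step 3: the predictors differ.* For $0\le i\le3P$ we have $\Delta\Gamma_i=M^{-\alpha}g_iX$. For $i>3P$ we have $\|\Delta\Gamma_i\|_F\lesssim M^{1/2-\alpha}(C\varepsilon)^i$.

Choose $k\ge1$ with $|g_k|=\tau$. Take the $k$th block of (3), and multiply it by $U^\top$ on the left and $U$ on the right. Each $\Delta\Gamma_i$ occurs at most twice in a block column of $\Delta\mathbf T$. Hence (11) gives

$$CM^{\alpha/2}\|U^\top(\Phi_*-\Phi_*')\mathbf T'^{1/2}\|_F\ge\tau\|U^\top XU\|_F-C\varepsilon\big(\tau\|X\|_F+\sqrt M\,\varepsilon^{3P+1}\big).$$

Move the last term to the left, square, and take expectations. By (10), for large $M$,

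$$M^\alpha\,\mathbb E\|U^\top(\Phi_*-\Phi_*')\mathbf T'^{1/2}\|_F^2\ge c\tau^2\,\mathbb E\|X\|_F^2-CM\varepsilon^{6P+4}.\tag{12}$$

*Step 4: no estimator is close to both.* Since $\|\Delta G\|\lesssim M^{-\alpha}$ and $G,G'\succeq cM^{-\alpha}I$, we have $\mathbf T\asymp\mathbf T'$. By the triangle inequality and equality in law, the left side of (12) is at most

$$CM^\alpha\,\mathbb E\|U^\top(\widehat\Phi-\Phi_*)\mathbf T^{1/2}\|_F^2 .$$

This is at most $CM^\alpha\mathbb E\,\mathcal E^{\rm sq}$. By (11) it is also at most $C\,\mathbb E\,\mathcal E^{\rm wh}$. Substituting (9) finishes the proof. □

### C.2 Specific lower bounds for the two regimes

**Proposition C.2.** *The lower bounds of Theorem 3.1 hold for the nonresonant teacher, even when the learner knows it.*

*Proof.* The coordinates of $v$ are $\varepsilon^{-k}g_k$ and $w^{-1}\varepsilon^{-k}z_k$. Each row below has $\|v\|_2\asymp1$ and $g_0=0$. Unlisted entries are zero.

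| Direction | $\nu^2$ | Order of $M^2\tau^2/(M+N\nu^2)$ |
|---|---|---|
| $g_1=g_3=\dots=g_{2P-1}=\varepsilon^{2P-1}$ | $0$ | $\mathcal F_{2P-2}$ |
| $g_{P+1}=z_{P+1}=\varepsilon^{P+1}\min\{1,w\}$ | $0$ | $\mathcal F_{P+\delta_+}$ |
| $g_1=\varepsilon$ | $2(P-1)\varepsilon^2$ | $\min\{\mathcal F_0,M^2/N\}$ |
| $g_P=z_P=\varepsilon^P$ (Regime II) | $2\varepsilon^{2P}/w$ | $\min\{\mathcal F_{P-1},wM^2/N\}$ |

The first row uses that $|p-q|$ and $p+q$ have the same parity. In the second and fourth rows, $\kappa_{pq}=g_{|p-q|}$. In the third, $\kappa_{0q}=0$ for all $q$.

Apply Lemma C.1 to each row and average the bounds. The first row absorbs the remainder $CM\varepsilon^{6P+4}$. □

### C.3 Specific lower bounds at resonance

**Proposition C.3.** *The lower bounds in parts 2 and 3 of Theorem 3.2 hold.*

*Proof.* Proposition C.2 covers noninteger $\delta$. For integer $\delta$, use the resonant list, where $z_k=c_*(g_{k+\delta}-g_{k+\delta+2})$.

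For part 2, let $\ell=2P+\delta+1\le3P$. Set $g_k=\varepsilon^\ell$ for $0\le k\le\ell$ with $k\equiv\ell\pmod2$, and $g_k=0$ otherwise. Then $g_k=g_{k+2}$ for $0\le k<\ell$. Hence $z_0=\dots=z_{2P}=0$ and $\nu=0$. Lemma C.1 gives the order $M\varepsilon^{2\ell}=\mathcal F_{2P+\delta}$.

For part 3, note that $\kappa_{p+1,q+1}-\kappa_{pq}$ depends only on $p+q\in\{0,\dots,2P-2\}$. So $\kappa=0$ amounts to these $2P-1$ conditions and the $P+1$ conditions $\kappa_{0q}=0$. These $3P$ linear conditions have a unit solution $v$ supported on the $3P+1$ coordinates $\Gamma_0,\dots,\Gamma_{3P}$. It satisfies $g_0-g_2=\kappa_{11}-\kappa_{02}=0$. Therefore $|g_0|\le\tau$ and $\tau\gtrsim\varepsilon^{3P}$. Lemma C.1 gives the order $M\varepsilon^{6P}=\mathcal F_{3P-1}$. □

## D AUXILIARY LEMMAS

**Lemma D.1 (Regular sketches).** *A Gaussian sketch is regular with probability at least $1-e^{-cM}$. Every model satisfies*

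$$G\succeq cM^{-\alpha}I,\qquad\operatorname{Tr}G\lesssim1,\qquad K_{pp}\asymp G\ \ (p\ge1),\qquad K_{00}\preceq C\bar wG .$$

*If $\|\widehat\Phi\|_F^2\lesssim M^\alpha$ always, an event of probability $O(e^{-cM})$ contributes $O(e^{-c'M})$ to either expected risk.*

*Proof.* For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Also $\mathbb E\|S\Omega\|\le\|\Omega\|+M^{-1/2}\|\Omega\|_F$ (Halko et al., 2011, Proposition 10.1), which is bounded because $b_0>1$. These facts and Gaussian concentration give regularity.

The first $2M$ columns give the lower bound on $G$. Since $S\Omega$ has rank $M$, $\operatorname{Tr}G$ is at most $C_0^2$ times the sum of the $M$ largest entries of $\Omega^{-2}\Sigma$, which is bounded. For $p\ge1$, the condition $\theta\ge\alpha-2r$ gives $\Sigma_p\asymp\Sigma$. For $K_{00}$, use $\sigma_{0,j}\lesssim\bar w\sigma_j$ when $j\le m$. By (4), the other columns contribute at most $CM^{-\theta}I\preceq C\bar wG$.

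For any sketch, $\mathcal E^{\rm sq}(\widehat\Phi)\lesssim M^\alpha\operatorname{Tr}G$ and $\mathcal E^{\rm wh}\le\|G^{-1}\|\mathcal E^{\rm sq}$. The variable $\operatorname{Tr}G=\sum_j\sigma_j\|s_j\|_2^2$ has bounded fourth moment. Moreover $\|G^{-1}\|\lesssim M^\alpha\operatorname{Tr}[(S_{\le2M}S_{\le2M}^\top)^{-1}]$, and each diagonal entry of this inverse has the law of $M/\chi^2_{M+1}$. Both risks thus have second moments polynomial in $M$, and Cauchy–Schwarz gives the last claim. □

**Lemma D.2 (A filter that cancels the leading modes).** *Every model has matrix power series $F(z)$ and $E(z)$ with $F_0=I$, $E_0=S$ and*

$$F(z)S(I-zA)^{-1}=E(z),$$

*such that:*

*(i) $E_k$ for $k\ge1$, and $F_kS$ for $k\ge2$, vanish on the first $m$ coordinates;*

*(ii) $[F_k]+[E_k\Omega]\lesssim M^{\alpha/2}(C\varepsilon)^k$ for all $k\ge0$;*

*(iii) the coefficients of $F$ and $F^{-1}$ have total $\|\cdot\|_\star$-norm $O(1)$;*

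*(iv) $E_1=SA+F_1S$ and $[E_1\Sigma^{1/2}]\lesssim\varepsilon$, and $\|Ay\|_2\lesssim\varepsilon\|y\|_2$ whenever $S\Sigma^{1/2}y=0$.*

*Proof.* Let $J_1,J_2\in\mathbb R^{d\times M}$ be the pseudoinverses of $S_{\le m}$ and $S_{\le2M}$, padded with zero rows. Set

$$J=J_1+J_2(I-SJ_1),\qquad Q=I-JS .$$

Then $SJ=I$, and $JS$ fixes the first $m$ coordinate vectors. Hence $QJ=0$ and $Q=Q\Pi_{>m}$. The matrix $J$ has bounded norm and range in the first $2M$ coordinates. Therefore

$$\|\Omega^{-1}J\|+\|\Omega^{-1}Q\Omega\|\lesssim1,\qquad\|\Omega^{-1}QA\Omega\|\lesssim\varepsilon,\qquad\|\Sigma^{-1/2}JG^{1/2}\|\lesssim1.\tag{13}$$

For the last bound, note that the norm equals $\|\Sigma^{-1/2}JS\Sigma^{1/2}\|$. This matrix fixes the first $m$ coordinate vectors. On the others, use $\|\Sigma^{-1/2}J\|\lesssim M^{\alpha/2}$ and $\|S\Sigma^{1/2}\Pi_{>m}\|\lesssim M^{-\alpha/2}$.

For $k\ge1$, define

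$$\Xi_k=SA(QA)^{k-1},\qquad F_k=-\Xi_kJ,\qquad E_k=\Xi_kQ .$$

Then $E_k-E_{k-1}A=\Xi_k(Q-I)=F_kS$, which is the stated identity. Multiplying that identity by $J$ shows that $F(z)^{-1}=\sum_kz^kSA^kJ$. Property (i) follows from $Q=Q\Pi_{>m}$ and $F_kS=E_k-E_{k-1}A$.

For (ii), we first show that $[SA\Omega]\lesssim M^{\alpha/2}\varepsilon$. For the squared-loss norm, the rank argument of Lemma D.1 gives $\|S\Omega A\|_F^2\lesssim\sum_{j\le M}j^{-2r}\asymp M\varepsilon^2$. For the whitened norm, split the columns at $M$. Since $\|G^{-1/2}S\Sigma^{1/2}\|=1$, the first part is at most $\max_{j\le M}a_j\sigma_j^{-1/2}\lesssim M^{\alpha/2}\varepsilon$. The second is at most $C\varepsilon\|G^{-1/2}\|\,\|S\Omega\|$, which has the same bound. Now (13) gives $[\Xi_k\Omega]\lesssim M^{\alpha/2}(C\varepsilon)^k$, and hence (ii) for $k\ge1$. For $k=0$, use $[I]\lesssim M^{\alpha/2}$.

For (iii), (13) gives $\|SA^kJ\|_\star\lesssim\rho^k$, which covers $F^{-1}$ and $F_1$. For $k\ge2$ we have $\|F_k\|\lesssim(C\varepsilon)^{k-1}$ and $\Xi_k=\Xi_k\Pi_{>m}$. Thus

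$$\|G^{-1/2}F_kG^{1/2}\|\le[\Xi_k\Omega]_{\rm wh}\,\|\Omega^{-1}\Pi_{>m}\Sigma^{1/2}\|\,\|\Sigma^{-1/2}JG^{1/2}\|\lesssim(C\varepsilon)^k .$$

For (iv), the bound on $E_1$ follows from (i), (ii) and (4). If $x=\Sigma^{1/2}y\in\ker S$, then $x=Q\Pi_{>m}x$. So $\|x\|_2\lesssim M^{-\alpha/2}\|y\|_2$ by (4) and (13). The inequality $a_j^2\lesssim\varepsilon^2(1+M^\alpha\sigma_j)$ completes the proof. □

**Lemma D.3 (Joint density of sketched moments).** *Fix distinct reals $e_1,\dots,e_n$ and constants $c_i>0$. Suppose $\psi_i(j)=c_i(j/M)^{-e_i}(1+o(1))$ uniformly on the band as $M\to\infty$. Let $Y_i=\sum_{j\in\mathcal I}\psi_i(j)s_js_j^\top$ and $D=M(M+1)/2$. For large $M$,*

$$\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|_F^2\le CM,$$

*and $\mathbf Y$ has a density bounded by $(CM)^{nD/2}$ with respect to Frobenius volume on $n$-tuples of symmetric matrices.*

*Proof.* The variance bound follows from independence of the $O(M)$ columns.

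Put $\chi(T)=\det(I+4T^2/M^2)^{-1/4}$. The characteristic function of $\mathbf Y$ at $(T_1,\dots,T_n)$ has modulus

$$\prod_{j\in\mathcal I}\chi\Big(\sum_i\psi_i(j)T_i\Big).$$

Partition $\mathcal I$ into $4M$ tuples $(j_1,\dots,j_n)$ with $j_b\in\mathcal I_b$. The generalized Vandermonde determinant $\det(t_b^{-e_i})$ is nonzero for distinct positive $t_b$, by Descartes' rule of signs. By compactness of $\prod_b[8b,8b+4]$, every tuple has $|\det(\psi_i(j_b))|\ge c$.

Apply Hölder's inequality with exponent $4M$ across the tuples. In each factor, change variables to $\sum_i\psi_i(j_b)T_i$, $b=1,\dots,n$. The characteristic function then has $L^1$ norm at most $c^{-D}(\int\chi^{4M})^n$.

It remains to show that $\int\chi^{4M}\le(CM)^{D/2}$. Rescaling and passing to eigenvalues gives

$$\int\chi^{4M}=\Big(\frac M2\Big)^Dv_M\int_{\mathbb R^M}\prod_i(1+\lambda_i^2)^{-M}\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda\le\Big(\frac M2\Big)^Dv_M\pi^M,$$

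where $v_M$ is the constant in Weyl's integration formula. Here we used $|\lambda_i-\lambda_j|^2\le(1+\lambda_i^2)(1+\lambda_j^2)$.

To bound $v_M$, apply the same formula to $e^{-\|T\|_F^2/2}$ and use Mehta's integral (Mehta, 2004):

$$(2\pi)^{D/2}=v_M\int e^{-\|\lambda\|_2^2/2}\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda=v_M(2\pi)^{M/2}\prod_{j=1}^M\frac{(j/2)!}{(1/2)!}.$$

Since $x!\ge(x/e)^x$ and $\sum_{j\le M}j\log j\ge D\log(M/2)$, we get $v_M\le(C/M)^{D/2}$. Fourier inversion now gives the density bound. □
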